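# The optimal rate of memoryless, basis-independent descent methods for monotone semidefinite complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima gave a derivative-free descent method for the monotone semidefinite complementarity problem (SDCP) whose search direction is formed from the current pair $(x,F(x))$ alone. We determine the best rate that such a memoryless method can have, provided that its direction does not depend on the choice of an orthonormal basis. For monotone Lipschitz mappings this rate is $k^{-1/2}$, measured in the Fischer–Burmeister residual. The lower bounds allow arbitrary steplengths. On one well-conditioned affine problem of order four, there are starting points arbitrarily close to the solution from which no such method achieves $o(k^{-1/2})$ while decreasing a continuous merit function with bounded level sets. Even without descent, no bound $o(k^{-1/2})$ holds uniformly in the order of the matrices. We then propose a merit function whose descent method attains $O(k^{-1/2})$, with a constant independent of the order, whenever $F$ is monotone and locally Lipschitz and a solution exists. The original method can be as slow as $k^{-1/4}$.

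**Key Words:** Semidefinite complementarity problem, merit function, derivative-free descent method, rate of convergence, lower bound.

## 1. Introduction

Let $\mathcal S$ be the space of real symmetric matrices of order $n$, with inner product $\langle x,y\rangle:=\mathrm{tr}[xy]$ and norm $\|\cdot\|$. Let $\mathcal K\subset\mathcal S$ be the positive semidefinite cone. Given $F:\mathcal S\to\mathcal S$, the semidefinite complementarity problem asks for a matrix $x$ with

$$[\mathrm{SDCP}]\qquad x\in\mathcal K,\quad F(x)\in\mathcal K,\quad \langle x,F(x)\rangle=0 .$$

We are concerned with monotone $F$, that is, $\langle x-y,F(x)-F(y)\rangle\ge0$ for all $x,y\in\mathcal S$. Tseng [18] extended the squared Fischer–Burmeister function to matrices by

$$\phi(a,b):=\tfrac12\|(a^2+b^2)^{1/2}-a-b\|^2 .$$

We measure accuracy by the residual $r(x):=\sqrt{2\phi(x,F(x))}$, which vanishes exactly at the solutions.

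Building on work for the nonlinear complementarity problem (NCP) [6, 9, 12], Yamashita and Fukushima [20] introduced the merit function and search direction

$$f(x):=\psi(\langle x,F(x)\rangle)+\phi(x,F(x)),\qquad d_f(x):=-\psi'(\langle x,F(x)\rangle)\,x-\nabla_b\phi(x,F(x)),\tag{1}$$

where $\psi(t):=\frac14\max\{0,t\}^4$. They proved global convergence of the resulting descent method for continuously differentiable, monotone, strictly feasible problems, but gave no rate. The direction uses neither the Jacobian, nor an earlier iterate, nor a second value of $F$. Related methods converge linearly under strong monotonicity or similar conditions [11, 13, 19]. One may therefore hope that a better merit function or line search would give linear convergence on monotone problems with a Lipschitzian error bound. We show that this is impossible for basis-independent methods, and we find the rate that can be reached.

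For $a,b\in\mathcal S$, let $\mathcal A(a,b)$ be the real algebra generated by $I$, $a$ and $b$. We call a sequence $\{x^k\}\subset\mathcal S$ *memoryless for $F$* if

$$x^{k+1}\in\mathcal A(x^k,F(x^k))\qquad\text{for all }k.\tag{2}$$

Every rule that forms $x^{k+1}$ from $(x^k,F(x^k))$ in a basis-independent way satisfies (2); see Lemma 2.3. This includes projection steps and steps along $-\nabla_b\Phi(x^k,F(x^k))$ for any differentiable, orthogonally invariant $\Phi$. The scalar coefficients of a step are unrestricted. They may be negative, come from an exact line search, or depend on the whole history and on the solution itself.

Our results are as follows.

1. There is a strictly feasible, monotone, affine SDCP of order four with $\|F(x)\|=\|x-x^*\|$ on which memoryless descent is slow. For every continuous merit function with bounded level sets, there are starting points arbitrarily near $x^*$ from which all memoryless descent sequences satisfy $\sum_k r(x^k)^2=\infty$ and $\limsup_k\sqrt k\,r(x^k)>0$ (Corollary 3.1).
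2. Without descent, there is still no bound $r(x^k)=o(k^{-1/2})$ that holds uniformly in $n$ (Theorem 3.2). If values of $F$ carry errors of size $2^{-B}$, with $1\le B\le N$, then for suitable $n$ even the best of the first $N$ iterates can be forced to have residual at least $1/(256\sqrt{BN})$ (Theorem 3.3).
3. The merit function
$$g(x):=\langle x,F(x)\rangle+\sqrt{\langle x,F(x)\rangle^2+2\phi(x,F(x))}\tag{3}$$
yields a memoryless descent method with $r(x^k)=O(k^{-1/2})$ for every solvable, monotone, locally Lipschitz problem. The method needs no problem constants, and its bound does not involve $n$ (Theorem 5.1). Descent with (1) can be as slow as $k^{-1/4}$, whatever the steplengths (Proposition 5.1).

A method that keeps a second matrix escapes these bounds. The extragradient method [10] converges linearly near the solution of our problem of order four, and its anchored versions have the rate $O(1/k)$ [3, 21]. The classical lower bound for unrestricted methods is of order $1/k$ [14].

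The closest lower bounds known to us are those of Golowich et al. [7, 8]. They are also of order $k^{-1/2}$ and allow memory, but they concern stationary linear iterations with fixed coefficients. Ours exclude memory and allow nonlinear steps with arbitrary coefficients.

On the other side, iterative regularization [2] and the anchored gradient method [15] are memoryless when anchored at the origin. The rate $k^{-1/2}$ has recently been obtained for the latter [4, 17]. Those methods follow a preassigned schedule of parameters rather than decreasing a fixed merit function. Theorem 3.2 shows that no other schedule, adaptive or not, improves their rate. The function (3) combines the two ingredients of (1) in a way modelled on the potential functions for anchored methods [5, 21].

Section 2 collects preliminary facts, and Section 3 proves the lower bounds. Section 4 studies the function $g$, and Section 5 analyzes the descent method. Section 6 discusses what remains open.

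## 2. Basic properties

We begin with the facts about $\phi$ that we borrow from earlier work.

**Lemma 2.1** ([18]; [20, Lemmas 2.1 and 2.3]) *Let $a,b\in\mathcal S$.*

**(a)** *$\phi(a,b)=0$ if and only if $a,b\in\mathcal K$ and $\langle a,b\rangle=0$.*

**(b)** *If $c\in\mathcal K$ and $c^2-a^2\in\mathcal K$, then $c\pm a\in\mathcal K$.*

**(c)** *$\phi$ is differentiable, $\langle\nabla_a\phi,\nabla_b\phi\rangle\ge0$, and $\langle a,\nabla_a\phi\rangle+\langle b,\nabla_b\phi\rangle=2\phi(a,b)$.* □

Put $h(x):=(x^2+F(x)^2)^{1/2}-x-F(x)$. By part (b),

$$\|h(x)\|=r(x),\qquad x+h(x)\in\mathcal K,\qquad F(x)+h(x)\in\mathcal K.\tag{4}$$

Sim, Sun and Ralph [16] proved that $\nabla\phi$ is Lipschitz continuous. We need a constant independent of $n$, so we prove the estimate that we use. The bound on $c'$ below is a form of the Araki–Yamagami inequality [1].

**Lemma 2.2** *The function $\phi$ is continuously differentiable, and for all $a,b,y,z\in\mathcal S$,*

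$$\phi(a+y,b+z)\le\phi(a,b)+\langle\nabla_a\phi(a,b),y\rangle+\langle\nabla_b\phi(a,b),z\rangle+8(\|y\|^2+\|z\|^2).\tag{5}$$

*Moreover, $\|\nabla\phi(a,b)\|\le4\sqrt{2\phi(a,b)}$.*

**Proof.** For $\eta>0$, let $c:=(a^2+b^2+\eta I)^{1/2}$ and

$$\phi_\eta(a,b):=\tfrac12(\|a\|^2+\|b\|^2)+\tfrac12\|a+b\|^2-\langle c,a+b\rangle .$$

This function is smooth and tends to $\phi$ as $\eta\to0$. Let primes denote derivatives in a direction $(y,z)$ with $\|y\|^2+\|z\|^2=1$.

The matrix $c^{-1}[\,a\ \ b\,]$ has spectral norm at most one, so $Y:=c^{-1}(ay+bz)$ has Frobenius norm at most one. Differentiating $c^2$ gives

$$cc'+c'c=cY+Y^Tc,\qquad cc''+c''c=2\big(y^2+z^2-(c')^2\big).$$

In an eigenbasis of $c$, the first equation shows that $c'_{ij}$ is a convex combination of $Y_{ij}$ and $Y_{ji}$. Hence $\|c'\|^2\le2$.

Let $s\in\mathcal S$ solve $cs+sc=a+b$. If $s\xi=\lambda\xi$ with $\xi\ne0$, then $2\lambda\,\xi^Tc\xi=\xi^T(a+b)\xi$. Thus $|\lambda|\le1$ by Lemma 2.1 (b), and

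$$|\langle c'',a+b\rangle|=2|\langle y^2+z^2-(c')^2,s\rangle|\le6 .$$

It follows that

$$\phi_\eta''=1+\|y+z\|^2-2\langle c',y+z\rangle-\langle c'',a+b\rangle\le1+2+4+6<16 .$$

Therefore $\phi-8(\|a\|^2+\|b\|^2)$ is concave. Being differentiable, it is continuously differentiable, and (5) holds. The last assertion follows from (5) with $(y,z)=-\nabla\phi(a,b)/16$, because $\phi\ge0$. □

The next lemma shows which methods are covered by (2).

**Lemma 2.3** *Suppose that $T:\mathcal S\times\mathcal S\to\mathcal S$ satisfies $T(pap^T,pbp^T)=pT(a,b)p^T$ for all $a,b$ and all orthogonal $p$. Then $T(a,b)\in\mathcal A(a,b)$.*

**Proof.** The algebra $\mathcal A:=\mathcal A(a,b)$ and its commutant $\mathcal A'$ are closed under transposition. By assumption, $T(a,b)$ commutes with every orthogonal matrix in $\mathcal A'$. Among these are $\exp(ts)$ for every skew-symmetric $s\in\mathcal A'$, and $I-2\pi$ for every spectral projection $\pi$ of a symmetric element of $\mathcal A'$. Hence $T(a,b)$ commutes with all of $\mathcal A'$. The double commutant theorem, which states that $\mathcal A''=\mathcal A$ for a unital matrix algebra closed under transposition, completes the proof. □

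No continuity of $T$ is needed, and $T$ may change from step to step. In particular, the method of [20] generates memoryless sequences.

For most pairs, $\mathcal A(a,b)$ is the full matrix algebra. Our hard problems keep it small by using anticommuting matrices. For $m\ge2$ there are symmetric matrices $\Gamma_1,\dots,\Gamma_m$ of order $n=2^{m-1}$ with

$$\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}I .$$

The standard construction starts from the matrix $(1)$, and at each stage replaces every $\Gamma_i$ by $\begin{pmatrix}0&\Gamma_i\\ \Gamma_i&0\end{pmatrix}$ and adjoins $\mathrm{diag}[I,-I]$. Write $|\cdot|$ for the Euclidean norm, and put

$$e_0:=I/\sqrt n,\qquad e(v):=\sum_iv_i\Gamma_i/\sqrt n,\qquad \mathcal V:=\{te_0+e(v)\mid t\in\Re,\ v\in\Re^m\}.$$

**Lemma 2.4** *Let $a=te_0+e(v)$ and $b=t'e_0+e(v')$.*

**(a)** *$\langle a,b\rangle=tt'+v^Tv'$, and $a\in\mathcal K$ if and only if $t\ge|v|$.*

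**(b)** *$\mathcal A(a,b)\cap\mathcal S$ is spanned by $e_0$, $e(v)$ and $e(v')$.*

**Proof.** Each $\Gamma_i$ is similar to $-\Gamma_i$ and so has trace zero. Also,

$$e(v)e(v')+e(v')e(v)=(2v^Tv'/n)\,I .$$

In particular, $e(v)$ has the eigenvalues $\pm|v|/\sqrt n$, and (a) follows. The same identity shows that $\mathcal A(a,b)$ is spanned by $I$, $e(v)$, $e(v')$ and $e(v)e(v')-e(v')e(v)$. The last matrix is skew-symmetric, which gives (b). □

## 3. Lower bounds for memoryless methods

All the problems in this section have a common form. For $G:\Re^m\to\Re^m$, define

$$F_G\big(te_0+e(v)+x^\perp\big):=(t-2)e_0+e(G(v))+x^\perp\qquad(x^\perp\in\mathcal V^\perp).$$

By Lemma 2.4 (b), a memoryless sequence for $F_G$ that starts in $\mathcal V$ stays in $\mathcal V$. Writing $x^k=t_ke_0+e(v_k)$, we have

$$v_{k+1}=\alpha_kv_k+\beta_kG(v_k)\qquad\text{for some }\alpha_k,\beta_k\in\Re.\tag{6}$$

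Suppose now that

$$G\text{ is monotone},\qquad G(v^*)=0,\qquad |v^*|=1.\tag{7}$$

Then $F_G$ is monotone, and $x^*:=2e_0+e(v^*)$ is a positive definite solution of norm $\sqrt5$. The problem is strictly feasible, since $x^*+e_0$ and $F_G(x^*+e_0)=e_0$ are positive definite. By monotonicity, any solution $x$ has $\langle x^*,F_G(x)\rangle\le0$ and hence $F_G(x)=0$. The solution is therefore unique if $G$ has only one zero.

We first relate the residual to $G$.

**Lemma 3.1** *Let $F=F_G$, where $G$ satisfies (7). If $x=te_0+e(v)$ and $r(x)\le\frac14$, then*

$$|G(v)|\le\|F(x)\|\le16\,r(x).$$

**Proof.** Write $F,h,r$ for the values at $x$. By Lemma 2.4 (b), $h\in\mathcal V$. Expanding the identity $\|x+F+h\|^2=\|x\|^2+\|F\|^2$ gives $\langle x,F\rangle\le-\langle h,x+F\rangle$. Since $G$ is monotone,

$$(t-2)^2\le\langle x-x^*,F\rangle\le r\big(\|x-x^*\|+\|F\|\big)-\langle x^*,F+h\rangle.\tag{8}$$

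Every $y\in\mathcal K\cap\mathcal V$ satisfies $\langle x^*,y\rangle\ge\langle e_0,y\rangle\ge\|y\|/\sqrt2$. Applying this to the matrices in (4), we obtain

$$\langle x^*,F+h\rangle\ge\frac{\|F\|-r}{\sqrt2},\qquad \|x-x^*\|\le\sqrt2(t+r)+r+\sqrt5\le\sqrt2\,|t-2|+6 .$$

We insert these bounds in (8) and use $\sqrt2\,r|t-2|\le(t-2)^2+r^2/2$. This yields

$$\Big(\frac1{\sqrt2}-\frac14\Big)\|F\|\le\Big(6+\frac18+\frac1{\sqrt2}\Big)r,$$

which implies the assertion. □

The next lemma contains the main mechanism. A step (6) can shrink a rotating component only if $\alpha_k^2+\beta_k^2<1$. Such a step also tends to shrink the component of $v_k$ along $v^*$, and only the residual is available to restore it.

**Lemma 3.2** *Let $J$ be skew-symmetric with $|Jw|\ge|w|$ for all $w$. Let $v_k=(u_k,w_k)\in\Re\times\Re^{m-1}$ satisfy (6). Suppose that, for $k_0\le k\le N$,*

$$G(v_k)=(u_k-1,Jw_k),\qquad \gamma_k:=|G(v_k)|\le\tfrac12 .$$

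*Then*

$$|w_N|\ge\frac{|w_{k_0}|}{3}\exp\Big(-2\sum_{k=k_0}^{N-1}\gamma_k^2\Big).\tag{9}$$

*If the hypotheses hold for every $N$ and $w_{k_0}\ne0$, then $\sum_k\gamma_k^2=\infty$ and $\limsup_k\sqrt k\,\gamma_k\ge\frac12$.*

**Proof.** Put $\rho_k:=(\alpha_k^2+\beta_k^2)^{1/2}$. Since $w_k$ is orthogonal to $Jw_k$, we have $|w_{k+1}|\ge\rho_k|w_k|$. Since $\frac12\le u_k\le\frac32$, the Cauchy–Schwarz inequality gives

$$u_{k+1}\le\rho_k\sqrt{u_k^2+\gamma_k^2}\le\rho_ku_k\exp(2\gamma_k^2).$$

Thus $\prod_{k=k_0}^{N-1}\rho_k\ge\frac13\exp(-2\sum_{k=k_0}^{N-1}\gamma_k^2)$, and (9) follows.

For the second part, let $s_k:=4\sum_{j=k_0}^{k-1}\gamma_j^2$. By (9) and $\gamma_k\ge|w_k|$,

$$\exp(s_{k+1})\ge\exp(s_k)(1+4\gamma_k^2)\ge\exp(s_k)+\tfrac49|w_{k_0}|^2 .$$

Hence

$$\sum_{j=k_0}^{k-1}\gamma_j^2\ge\tfrac14\log\Big(1+\tfrac49|w_{k_0}|^2(k-k_0)\Big).$$

The sum therefore diverges, and $\limsup_k k\gamma_k^2<\frac14$ is impossible. □

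Let $J_0$ be the rotation of $\Re^2$ through a right angle. Our first problem has $m=3$ and $n=4$, with

$$G(u,w):=(u-1,J_0w),\qquad v^*:=(1,0,0).\tag{10}$$

The mapping $F=F_G$ is affine with an orthogonal linear part, so $\|F(x)\|=\|x-x^*\|$. For $\delta>0$, put $x_\delta:=x^*+e(0,\delta,0)$.

**Theorem 3.1** *Let $\{x^k\}$ be a memoryless sequence for problem (10) with $x^0=x_\delta$.*

**(a)** *If no iterate is a multiple of $I$, then*

$$\sum_kr(x^k)^2=\infty\qquad\text{and}\qquad\limsup_{k\to\infty}\sqrt k\;r(x^k)\ge\frac1{32}.\tag{11}$$

**(b)** *If $\|x^k-x^*\|\le\kappa\delta\le\frac12$ for all $k\le N$, then $\|x^N-x^*\|\ge\frac\delta3\exp(-2\kappa^2\delta^2N)$.*

**Proof.** In (a), $v_{k+1}\neq0$ implies $(\alpha_k,\beta_k)\ne(0,0)$. Hence $w_k\ne0$ for all $k$. If $r(x^k)>\frac1{32}$ infinitely often, then (11) is clear. Otherwise, Lemma 3.1 gives $\gamma_k\le16r(x^k)\le\frac12$ for all large $k$, and Lemma 3.2 applies. Part (b) follows from (9) with $k_0=0$. □

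For descent methods, the hypotheses of this theorem follow from properties of the merit function.

**Corollary 3.1** *Consider problem (10). Let $\Theta:\mathcal S\to[0,\infty)$ be continuous and vanish exactly at $x^*$, and suppose that $\{x\mid\Theta(x)\le\gamma\}$ is bounded for some $\gamma>0$. Consider memoryless sequences along which $\Theta$ does not increase.*

**(a)** *For all small $\delta>0$, every such sequence starting at $x_\delta$ satisfies (11). In particular, it does not converge linearly to $x^*$.*

**(b)** *Suppose also that $c_1\|x-x^*\|^s\le\Theta(x)\le c_2\|x-x^*\|^s$ near $x^*$, with $c_1,c_2,s>0$. Then there is $c>0$ such that, for all small $\varepsilon>0$, every such sequence starting at $x_{96\varepsilon}$ needs at least $c\,\varepsilon^{-2}$ steps to reach $r(x^k)\le\varepsilon$.*

**Proof.** By compactness, the level sets of $\Theta$ shrink to $x^*$ as the level tends to zero. For small $\delta$, the sequence therefore stays near $x^*$. Multiples of $I$ are at distance at least one from $x^*$, so (a) follows from Theorem 3.1 (a).

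In (b), put $\delta:=96\varepsilon$ and $\kappa:=(c_2/c_1)^{1/s}$. Then $\|x^k-x^*\|\le\kappa\delta$ for all $k$. If $r(x^N)\le\varepsilon$, Lemma 3.1 gives $\|x^N-x^*\|\le\delta/6$. By Theorem 3.1 (b), $2\kappa^2\delta^2N\ge\log2$. □

The matrix square root is smooth at positive definite matrices, so $r(x)=\|F(x)\|+O(\|F(x)\|^2)$ near $x^*$. Together with the boundedness of level sets for strictly feasible monotone problems [20, Theorem 4.1], this shows that both parts apply to the function $f$ in (1).

The problem itself is easy. Near $x^*$, an extragradient step of length $\eta\in(0,1)$ multiplies the error by a normal operator whose eigenvalues have moduli $1-\eta+\eta^2$ and $(1-\eta^2+\eta^4)^{1/2}$. Both are less than one.

A method that is not required to descend could avoid Theorem 3.1 by restarting at a multiple of $I$. Next we show that this does not improve the worst-case rate.

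**Theorem 3.2** *Let $\{\varepsilon_k\}$ be positive numbers with $\sqrt k\,\varepsilon_k\to0$. There exist $n$ and a monotone $F$ with Lipschitz constant $4$, whose SDCP is strictly feasible and has a unique solution $x^*$ with $\|x^*\|=\sqrt5$ and $F(x^*)=0$, such that no memoryless sequence with $x^0=0$ satisfies $r(x^k)\le\varepsilon_k$ for all $k$.*

**Proof.** Choose $k_0\ge1$ with $\varepsilon_k\le\frac1{128}$ for $k\ge k_0$. Let

$$J:=\mathrm{diag}[\theta_1J_0,\dots,\theta_{k_0}J_0]$$

with distinct $\theta_l\in[1,2]$, and let $\bar w$ be a unit vector with a nonzero component in every block. A real polynomial $q$ with $q(J)\bar w=0$ vanishes at all the points $\pm i\theta_l$. Hence $q(J)\bar w\ne0$ for every nonzero $q$ of degree less than $2k_0$.

For $v=(u,w)$, define

$$G(v):=(u-1,Jw)+\chi(v)\,(-1,\bar w),\qquad \chi(v):=\max\{0,\tfrac12-u+\bar w^Tw\}.$$

The second term is the gradient of the convex function $\frac12\chi^2$. Thus $G$ satisfies (7) with $v^*=(1,0)$, and it has Lipschitz constant $4$. We take $F=F_G$.

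We first claim that $|G(v)|\le\frac18$ implies $\chi(v)=0$. Suppose that $|G(v)|\le\frac18$ and $\chi:=\chi(v)>0$, and put $\ell:=|v-v^*|$. The inner product of $(-1,\bar w)$ with $v-v^*$ equals $\chi+\frac12$. We therefore have

$$\ell\le\tfrac18+\sqrt2\,\chi,\qquad \chi+\tfrac12\le\sqrt2\,\ell,\qquad \chi(\chi+\tfrac12)\le G(v)^T(v-v^*)\le\ell/8 .$$

The first two inequalities give $\chi>\frac14$ and then $\ell\le2\chi$. This contradicts the third, and the claim follows. In particular, $v^*$ is the only zero of $G$.

Now let $\{v_k\}$ satisfy (6) with $v_0=0$. Then $w_k=q_k(J)\bar w$, where

$$q_0=0,\qquad q_{k+1}(\lambda)=(\alpha_k+\beta_k\lambda)q_k(\lambda)+\beta_k\chi(v_k),$$

and $\deg q_k<k$. We show by induction that $q_k=0$ implies $v_k=0$.

- If $\beta_k=0$, then $q_k$ and $v_k$ are both multiplied by $\alpha_k$.
- If $\beta_k\ne0$ and $q_k\ne0$, then the degree increases, so $q_{k+1}\ne0$.
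- If $\beta_k\ne0$ and $q_k=0$, then $v_k=0$ and $q_{k+1}=\beta_k/2\ne0$.

Suppose that $r(x^k)\le\varepsilon_k$ for all $k$. For $k\ge k_0$, Lemma 3.1 gives $|G(v_k)|\le16\varepsilon_k\le\frac18$, and hence $\chi(v_k)=0$. In particular $v_{k_0}\ne0$, so $q_{k_0}\ne0$ and $w_{k_0}\ne0$. Lemma 3.2 now gives $\limsup_k\sqrt k\,\varepsilon_k\ge\frac1{32}$, a contradiction. □

Theorem 3.2 concerns bounds that hold at every step. A method could instead aim at one prescribed step. For affine $G$, the steps $v_{k+1}=\beta_kG(v_k)$ carry out Horner's rule and can approximate any vector of the Krylov space. The next theorem shows that a substantial gain of this kind requires very precise function values. Its final step is the polynomial argument familiar from [14].

**Theorem 3.3** *Let $1\le B\le N$ be integers. There exist $n$, a monotone affine $F$ with Lipschitz constant $1$ and a solution of norm $\sqrt5$, and a mapping $\tilde F$ with $\sup_x\|\tilde F(x)-F(x)\|\le2^{-B}$, such that every memoryless sequence for $\tilde F$ with $x^0=0$ satisfies*

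$$\min_{k\le N}r(x^k)\ge\frac1{256\sqrt{BN}}.$$

*Here $r$ is the residual for $F$.*

**Proof.** Bernstein's inequality states that $|Q'(0)|\le B\max_{[-1,1]}|Q|$ for real polynomials of degree at most $B$. By duality, there are finitely many $s_l\in[-1,1]$ and $c_l\in\Re$ such that

$$Q'(0)=\sum_lc_lQ(s_l)\quad(\deg Q\le B),\qquad\sum_l|c_l|\le B.\tag{12}$$

The identity extends to complex polynomials by linearity. Put

$$\delta:=2^{-B},\qquad\tau:=\sqrt{B/N},\qquad\theta:=\tau/8,\qquad\pi_l:=|c_l|\Big/\sum_j|c_j| .$$

Let $A$ be block diagonal with blocks $\theta s_lJ_0$, and let $z^*$ have blocks $(\sqrt{\pi_l},0)$. For $w\in\Re^2$, define

$$G(z,w):=(A(z-z^*),\,J_0w),\qquad\tilde G(z,w):=G(z,w)+(0,\,\delta J_0w/|w|),$$

where $w/|w|$ means a fixed unit vector when $w=0$. Then $G$ satisfies (7) with $v^*=(z^*,0)$. We take $F=F_G$ and $\tilde F=F_{\tilde G}$.

Let $v_k=(z_k,w_k)$ satisfy (6) for $\tilde G$, with $v_0=0$, and put $\omega_k:=|w_k|$. Then $z_k=q_k(A)z^*$, where $q_0=0$ and

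$$q_{k+1}(\lambda)=\alpha_kq_k(\lambda)+\beta_k\lambda\,(q_k(\lambda)-1),\qquad\omega_{k+1}^2=\alpha_k^2\omega_k^2+\beta_k^2(\omega_k+\delta)^2 .$$

We claim that, for complex $\lambda$ with $|\lambda|\le\tau$,

$$|q_k(\lambda)|\le Z_k\omega_k,\qquad Z_k:=\delta^{-1}(1+\tau^2)^{k/2}.\tag{13}$$

This is clear for $k=0$. If it holds for $k$, then $Z_k\delta\ge1$ and the Cauchy–Schwarz inequality give

$$|q_{k+1}(\lambda)|\le Z_k\big(|\alpha_k|\omega_k+\tau|\beta_k|(\omega_k+\delta)\big)\le Z_{k+1}\omega_{k+1}.$$

Fix $k\le N$. We may assume that $r(x^k)\le\frac1{16}$, so that $\omega_k\le1$ by Lemma 3.1. By (13), $|q_k|\le(2\sqrt{\mathrm e})^B$ on the disc of radius $\tau$.

Put $P(\lambda):=\lambda(q_k(\lambda)-1)$. Since $q_k(0)=0$, we have $P'(0)=-1$. By Cauchy's estimates, for $|\lambda|\le\theta$ the terms of $P$ of degree greater than $B$ contribute at most

$$\theta\,(2\sqrt{\mathrm e})^B\sum_{j\ge B}8^{-j}=\frac87\,\theta\Big(\frac{\sqrt{\mathrm e}}4\Big)^B\le\frac\theta{2B}.$$

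We apply (12) to the truncation of $s\mapsto P(i\theta s)$ at degree $B$ and obtain

$$\frac\theta2\le\sum_l|c_l|\,|P(i\theta s_l)|\le B\Big(\sum_l\pi_l|P(i\theta s_l)|^2\Big)^{1/2}=B\,|A(z_k-z^*)|\le16B\,r(x^k).$$

The last inequality is Lemma 3.1. Since $\theta/(32B)=1/(256\sqrt{BN})$, the proof is complete. □

## 4. A new merit function

We now turn to the function $g$ in (3). Write $g(x)=\nu(x,F(x))$, where

$$\nu(a,b):=\langle a,b\rangle+\sqrt{\langle a,b\rangle^2+2\phi(a,b)},$$

and let

$$H_\mu(a,b):=\phi(a,b)+\mu\langle a,b\rangle-\tfrac12\mu^2 .$$

As a function of $\mu$, this is a concave quadratic. Its larger root is $\nu(a,b)\ge0$, and its other root is nonpositive. Therefore

$$H_{\nu(a,b)}(a,b)=0,\qquad H_\mu(a,b)\ge0\quad\text{for }0\le\mu\le\nu(a,b).\tag{14}$$

The search direction belonging to $g$ is

$$d(x):=-g(x)\,x-\nabla_b\phi(x,F(x)).\tag{15}$$

It differs from the direction in (1) only in the coefficient of $x$. That coefficient is now the value of the merit function itself, which gives the following estimate.

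**Lemma 4.1** *Let $\nu=\nu(a,b)$, $y:=\nabla_a\phi(a,b)+\nu b$ and $z:=\nabla_b\phi(a,b)+\nu a$. Then*

$$\langle y,z\rangle\ge\nu\big(\tfrac12\nu^2+\phi(a,b)\big).$$

**Proof.** Lemma 2.1 (c) gives $\langle y,z\rangle\ge2\nu\phi(a,b)+\nu^2\langle a,b\rangle$. By (14), $\nu\langle a,b\rangle=\frac12\nu^2-\phi(a,b)$. □

The next two theorems show that $g$ has the properties for which $f$ was designed in the monotone case.

**Theorem 4.1** *The function $g$ is nonnegative and vanishes exactly at the solutions of the SDCP. If $F$ is differentiable, then so is $g^2$. If $F$ is also monotone, then*

$$\langle\nabla g(x),d(x)\rangle\le-g(x)^2$$

*at every $x$ that is not a solution. In that case every stationary point of $g^2$ is a solution.*

**Proof.** We have $\nu(a,b)=0$ if and only if $\phi(a,b)=0$ and $\langle a,b\rangle\le0$. The first assertion follows from Lemma 2.1 (a).

Where $\nu>0$, differentiating (14) gives $\nabla\nu=(y,z)/D$, with $y,z$ as in Lemma 4.1 and

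$$D:=\nu-\langle a,b\rangle=\nu/2+\phi/\nu .$$

Hence $\|\nabla(\nu^2)\|\le4\|(y,z)\|$. By Lemma 2.2, this tends to zero as $(a,b)$ approaches a zero of $\nu$. By the mean value theorem, $\nu^2$ is continuously differentiable everywhere.

Finally, take $(a,b)=(x,F(x))$, so that $d(x)=-z$. Monotonicity and Lemma 4.1 give

$$\langle\nabla g(x),d(x)\rangle=-\frac{\langle y,z\rangle+\langle z,\nabla F(x)z\rangle}{D}\le-\nu^2.\qquad\square$$

**Theorem 4.2** *Let $F$ be monotone, let $x^*$ be a solution, and let $R\ge\max\{1,\|x^*\|+\|F(x^*)\|\}$.*

**(a)** *For all $x\in\mathcal S$,*

$$r(x)\le3R\,g(x),\qquad-3R^2g(x)\le\langle x,F(x)\rangle\le\tfrac12g(x).\tag{16}$$

**(b)** *If $F$ is strongly monotone with modulus $\mu$, then $\mu\|x-x^*\|^2\le4R^2g(x)$ for all $x\in\mathcal S$.*

**(c)** *If the SDCP is strictly feasible, then all level sets of $g$ are bounded.*

**Proof.** Write $p:=\langle x,F(x)\rangle$, and omit the argument $x$ from $g$, $r$ and $h$. By (4) and $x^*,F(x^*)\in\mathcal K$,

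$$0\le\langle x-x^*,F(x)-F(x^*)\rangle\le p+\langle x^*+F(x^*),h\rangle\le p+Rr.\tag{17}$$

By (14), $r^2=g^2-2pg$. This gives $p\le g/2$, the case $g=0$ being trivial. Together with (17) it gives $r^2\le g^2+2Rgr$, so

$$r\le\big(R+\sqrt{R^2+1}\big)g\le3Rg .$$

Then $p\ge-3R^2g$ by (17), which proves (a). Part (b) follows from (16) and (17).

For (c) we argue as in [20, Theorem 4.1]. Let $\hat x$ and $F(\hat x)$ be positive definite. Monotonicity and (4) yield

$$\langle x+h,F(\hat x)\rangle\le p+\langle\hat x,F(\hat x)\rangle+r\big(\|\hat x\|+\|F(\hat x)\|\big).$$

On a level set of $g$, the right-hand side is bounded above by (16). Since $x+h\in\mathcal K$ and $h$ is bounded, $x$ is bounded. □

## 5. Descent method

We combine the direction (15) with a backtracking test on $H_\mu$, in which $\mu$ is held at the current merit value.

**Algorithm 5.1**

**(S0)** Choose $x^0\in\mathcal S$ and put $k:=0$.

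**(S1)** Put $g_k:=g(x^k)$. Stop if $g_k=0$.

**(S2)** Put $d^k:=-g_kx^k-\nabla_b\phi(x^k,F(x^k))$.

**(S3)** Let $t_k$ be the largest of the numbers $t=2^{-j}\min\{g_k,1/g_k\}$, $j=0,1,\dots$, for which

$$H_{g_k}\big(x^k+td^k,\,F(x^k+td^k)\big)\le-\tfrac14\,t\,g_k^3.\tag{18}$$

**(S4)** Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to (S1).

By Lemma 2.3, the generated sequence is memoryless. Its analysis requires neither differentiability of $F$ nor strict feasibility.

**Theorem 5.1** *Let $F$ be monotone and let $x^*$ be a solution. Put*

$$R:=\max\{1,\|x^0\|,\|x^*\|+\|F(x^*)\|\},$$

*and suppose that $F$ has Lipschitz constant $L$ on the ball $\|x\|\le12R$. Let $\Lambda:=20000(1+L^2)R^2$. Then the following statements hold as long as Algorithm 5.1 has not stopped at a solution.*

**(a)** *All iterates and trial points lie in this ball, and (S3) uses at most $2+\log_2\Lambda$ values of $F$.*

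**(b)** *The merit values satisfy*

$$g_{k+1}\le\Big(1-\frac{\min\{1,g_k^2\}}{32\Lambda R^2}\Big)g_k .$$

**(c)** *There is a constant $C$, depending only on $L$ and $R$, such that*

$$r(x^k)+|\langle x^k,F(x^k)\rangle|\le\frac C{\sqrt{k+1}} .$$

*In particular, every accumulation point of $\{x^k\}$ is a solution.*

**Proof.** Suppose that $\|x^k\|\le12R$. Write $x,g,d$ for $x^k,g_k,d^k$, and let $x':=x+td$ be a trial point. Note that $0<tg\le1$. By Lemma 2.2 and (16),

$$\|\nabla_b\phi(x,F(x))\|\le4r(x)\le12Rg .$$

Hence $\|d\|\le24Rg$ and

$$\|x'\|\le(1-tg)\|x\|+12R\,tg\le12R .$$

Put $\Delta:=F(x')-F(x)$. Then $\langle d,\Delta\rangle\ge0$ and $\|\Delta\|\le Lt\|d\|$. Let $y$ and $z=-d$ be as in Lemma 4.1 at $(x,F(x))$. We apply (5), expand $\langle x',F(x')\rangle$, and use $H_g(x,F(x))=0$ to obtain

$$\begin{aligned}H_g(x',F(x'))&\le t\langle y,d\rangle+\langle z,\Delta\rangle+tg\langle d,\Delta\rangle+8(1+L^2)t^2\|d\|^2\\&=-t\langle y,z\rangle-(1-tg)\langle d,\Delta\rangle+8(1+L^2)t^2\|d\|^2\\&\le-\tfrac12tg^3+4608(1+L^2)R^2t^2g^2 .\end{aligned}$$

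Thus (18) holds whenever $t\le g/\Lambda$, and in particular once $2^j\ge\Lambda$. This proves (a) by induction, and it shows that

$$t_k\ge\frac{\min\{g,1/g\}}{2\Lambda}.\tag{19}$$

Now let $x'=x^{k+1}$, $g':=g_{k+1}$ and $p':=\langle x',F(x')\rangle$. By (14) and (18), $g'<g$. Subtracting $H_{g'}(x',F(x'))=0$ from (18) gives

$$(g-g')\Big(\frac{g+g'}2-p'\Big)\ge\tfrac14t_kg^3 .$$

By (16), the second factor is at most $g+3R^2g\le4R^2g$. Hence $g-g'\ge t_kg^2/(16R^2)$, and (b) follows from (19).

Put $M:=32\Lambda R^2$. By (b), $g_k\le1$ for all $k\ge k_1:=\lceil M\log\max\{1,g_0\}\rceil$. For these $k$, part (b) gives $g_{k+1}^{-2}\ge g_k^{-2}+2/M$. Therefore

$$g_k\le\sqrt{\frac M{2(k-k_1)}}\qquad(k>k_1).$$

Since $\|x^0\|\le R$, $\|F(x^0)\|\le(1+2L)R$ and $r(x^0)\le2(\|x^0\|+\|F(x^0)\|)$, both $g_0$ and $k_1$ are bounded in terms of $L$ and $R$. Part (c) now follows from (16). □

Theorem 5.1 applies to all the problems of Theorem 3.2 with one and the same constant. The two theorems together show that $k^{-1/2}$ is the optimal rate of memoryless methods, and that a descent method attains it. On problem (10), the function $g$ satisfies the hypotheses of Corollary 3.1 with $s=1$. The exponent in Theorem 5.1 is therefore exact already for $n=4$.

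Finally, we show that no choice of steplengths lets descent with (1) reach this rate.

**Proposition 5.1** *Let $n=2$ and*

$$F(x):=\begin{pmatrix}x_{22}-1&x_{12}\\x_{12}&1-x_{11}\end{pmatrix}.$$

*This SDCP is monotone and strictly feasible, and its unique solution is $I$. Let $x^0\ne I$ be diagonal and sufficiently close to $I$. Then there is $c>0$ such that every sequence $x^{k+1}=x^k+t_kd_f(x^k)$, $t_k\in\Re$, along which $f$ does not increase satisfies $r(x^k)\ge c\,(k+1)^{-1/4}$ for all $k$.*

**Proof.** Monotonicity is immediate, and $\mathrm{diag}[\frac12,2]$ is strictly feasible. Uniqueness follows as in Section 3. The level sets of $f$ are bounded [20, Theorem 4.1], so the iterates stay in any prescribed neighborhood of $I$ if $x^0$ is close enough. They remain diagonal by Lemma 2.3.

We work on the diagonal matrices and put $\rho:=\|x-I\|=\|F(x)\|$. Near $I$, the function $f$ is twice continuously differentiable, $f(x)=\frac12\rho^2+O(\rho^3)$ and $r(x)=\rho+O(\rho^2)$. In particular, the eigenvalues of the Hessian of $f$ are at least $\frac12$ on a ball around $I$.

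For scalars $(a,b)$ near $(1,0)$,

$$\frac{\partial\phi}{\partial a}=\Big(\frac a{\sqrt{a^2+b^2}}-1\Big)\Big(\sqrt{a^2+b^2}-a-b\Big)=O(|b|^3).$$Hence $y:=\psi'(\langle x,F(x)\rangle)F(x)+\nabla_a\phi(x,F(x))$ is $O(\rho^3)$. The linear part of $F$ is skew-symmetric on the diagonal matrices, so $\langle\nabla f(x),d_f(x)\rangle=\langle y,d_f(x)\rangle$. For consecutive iterates it follows that

$$f(x^{k+1})\ge f(x^k)+t_k\langle y,d_f\rangle+\tfrac14t_k^2\|d_f\|^2\ge f(x^k)-\|y\|^2\ge f(x^k)-Cf(x^k)^3$$

with a constant $C$. If $Cf(x^0)^2\le\frac12$, this gives $f(x^{k+1})^{-2}\le f(x^k)^{-2}+6C$. Thus $f(x^k)\ge(f(x^0)^{-2}+6Ck)^{-1/2}$, and the assertion follows. □

## 6. Concluding remarks

Within the class (2), no change of merit function or line search improves on the rate $k^{-1/2}$ for monotone Lipschitz SDCPs, and the function (3) attains this rate. A faster method must use a matrix beyond the current iterate and its function value, or else treat some basis specially.

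The proofs in Section 3 use the matrix structure only to obtain (6) and Lemma 3.1. They therefore also give lower bounds on $|G(v_k)|$ for the anchored gradient iteration (6) applied to monotone equations, with arbitrary coefficients.

Two questions remain open. First, basis independence is used in an essential way, and our lower bounds do not cover arbitrary componentwise rules for the NCP. Second, with exact function values and no descent requirement, we have bounded the rate of the whole sequence, but not the accuracy at a single prescribed step. We do not know whether the errors in Theorem 3.3 can be dispensed with when $F$ is allowed to be nonlinear.
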